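\documentclass[reprint,amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\Zbp}{Z^{(\mathrm{vbp})}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\trc}{\operatorname{tr}}

\begin{document}

\title{Covers, Flows, and Polynomials for Partition Functions over Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Belief Propagation (BP), or Bethe, estimate of a partition function is known to be a lower bound, and not to decrease under edge contraction, when the edge variables are binary and the factors are Bi-Stable polynomials. We prove both statements for variables with any finite range, which establishes the monotonicity conjectured for higher alphabets by Chertkov, Chernyak and Maximov. We also prove them for log-concave flow factors, which need not be stable even in the binary case and which describe contingency tables, integer flows and degree-constrained orientations. In both classes the BP estimate is the exact growth rate of the partition function along locally tree-like covers, so it is the best lower bound that multiplies under covers. As applications we extend Schrijver's bound on perfect matchings, with the optimal base, to integer edge labelings, and we obtain a closed-form lower bound on the volume of the $n$-th Birkhoff polytope that is accurate to a factor $(1+o(1))\sqrt n$. The proof removes short cycles by sparsely twisted double covers and controls each twist by a total positivity inequality.
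\end{abstract}

\maketitle

\section{Introduction}

Many counting problems ask for the Partition Function $Z$ of a Graphical Model (GM) whose variables sit on the edges of a graph and whose factors sit on the nodes. The standard approximation is the Variational Belief Propagation (BP) estimate $\Zbp$, obtained by optimizing the Bethe Free Energy over locally consistent beliefs \cite{YFW}. It is exact on trees. On graphs with cycles it can err in either direction, and one would like to know for which factors it is a lower bound.

One answer comes from Real Stable polynomials. Gurvits \cite{Gur} deduced $\Zbp\le Z$ for the permanent from an inequality of Schrijver \cite{Sch98}. Straszak and Vishnoi \cite{SV} extended this to bipartite models with Real Stable factors, and Anari and Oveis Gharan \cite{AO} proved the underlying polynomial inequality for Bi-Stable polynomials. Chertkov, Chernyak and Maximov \cite{CCM} showed that for a Bi-Stable model on a multi-graph the BP estimate does not decrease when an edge is contracted, and reaches $Z$ when no edge is left. These BP bounds concern binary variables. A monotone elimination scheme for higher alphabets is conjectured in the concluding section of \cite{CCM}.

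A second answer comes from graph covers. Vontobel \cite{Von} expressed $\Zbp$ through the average Partition Function of a large random cover. Ruozzi \cite{Ruo} used this to treat log-supermodular models. Csikv\'ari \cite{Csi} and Lelarge \cite{Lel} treated bipartite matchings by showing that no double cover increases the Partition Function per sheet, while repeated double covers make the girth large.

For non-binary variables the polynomial method yields capacity bounds, in which each variable of a polynomial is described by one number and not by a full belief. Gurvits and Leake \cite{GL} proved such bounds for Real Stable polynomials of higher degree. Br\"and\'en, Leake and Pak \cite{BLP} did so for contingency tables, and Leake and Mohammadi Yekta \cite{LM} for flows on acyclic graphs. Other recent work refines the Bethe approximation in the special case of the permanent \cite{Ana,NP,DJ}, or gives randomized approximation schemes for tables and flows \cite{CL}. To our knowledge, the inequality $\Zbp\le Z$ was not known for higher-degree stable factors, for general contingency tables, or even for binary bipartite models with log-concave symmetric factors.

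The induction of \cite{AO,SV,CCM} meets a specific obstacle beyond the binary alphabet. It needs an inequality for one edge in the presence of arbitrary gauges on the other edges. A binary gauge rescales a variable, which is harmless. A gauge on a larger alphabet is an arbitrary positive vector, and the inequality then fails (Section~\ref{sec:loop}).

\subsection{Contributions of this manuscript}

Our main result is Theorem~\ref{thm:main}. For arbitrary finite alphabets, and for two classes of factors, it states that $\Zbp$ does not decrease under edge elimination, is at most $Z$, and is attained on tree-like covers. The theorem of \cite{CCM} is its binary Bi-Stable case. The steps are as follows.
\begin{itemize}
\item Define Bi-Stable factors of any degree and log-concave flow factors, together with a way to soften the edges that stays within each class (Section~\ref{sec:elim}).
\item Prove that a factor $T$ with two legs satisfies $\trc T^2\le(\trc T)^2$. For flows this rests on an exchange inequality for log-concave networks (Section~\ref{sec:loop}).
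\item Show that correlations in a softened model decay, uniformly over its covers (Section~\ref{sec:local}).
\item Remove short cycles by double covers in which only mutually distant edges are twisted. This adapts the strategy of \cite{Csi}, but needs no inequality for general double covers and no gauges (Section~\ref{sec:twist}).
\item Deduce the main theorem, apply it to tables, to the Birkhoff polytope and to orientations, and show that log-concavity cannot be relaxed (Section~\ref{sec:main}).
\end{itemize}
Section~\ref{sec:pre} fixes notation, Section~\ref{sec:disc} lists what remains open, and Appendix~\ref{app} proves two standard facts on random covers.

\section{Preliminaries}
\label{sec:pre}

We work with finite directed multi-graphs $(\cV,\cE)$, allowing parallel edges and self-edges. Distances, walks and cycles ignore the directions. Self-edges and pairs of parallel edges count as cycles. An edge $\alpha$ has an alphabet $\{0,\dots,q_\alpha\}$ and two \emph{legs}: an out-leg at its tail, with variable $s_\alpha$, and an in-leg at its head, with variable $t_\alpha$. We write $\sigma_\ell$ for the variable of a leg $\ell$ of either kind, and $q=\max_\alpha q_\alpha$.

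\begin{definition}[Multi-Graph Model]
A Multi-GM $\cG$ assigns to each node $a$ a function $f_a(\sigma_a)=f_a(s_a;t_a)\ge0$ of the variables on its legs. Its Partition Function is
\[
Z(\cG)=\sum_{s=t}\ \prod_{a\in\cV}f_a(s_a;t_a).
\]
\end{definition}

\subsection{Variational Belief Propagation}

\begin{definition}[Variational BP estimate \cite{YFW}]
Beliefs are probability distributions $b_a$ on the configurations $\sigma_a$, and $\beta_\alpha$ on the alphabet of $\alpha$, such that the marginal of $b_a$ on any leg of $\alpha$ at $a$ is $\beta_\alpha$. With $S$ the Shannon entropy and $0^0=1$,
\begin{equation}
\Zbp(\cG)=\max_{b,\beta}\ \exp\Big(\sum_aS(b_a)-\sum_\alpha S(\beta_\alpha)\Big)\prod_a\prod_{\sigma_a}f_a(\sigma_a)^{b_a(\sigma_a)}.
\label{eq:vbp}
\end{equation}
\end{definition}

The expression being maximized is jointly upper semicontinuous in the beliefs and the factors, and the beliefs form a compact set. Hence $\Zbp$ is upper semicontinuous in the factors. It is also non-decreasing in them.

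\subsection{Graph Covers}

\begin{definition}[Covers and tree-like sequences]
An $M$-cover $\cH$ of $\cG$ is specified by permutations $\pi_\alpha$ of $\{1,\dots,M\}$. It has nodes $(a,m)$ with factor $f_a$ and, for each edge $\alpha$ from $a$ to $a'$, edges from $(a,m)$ to $(a',\pi_\alpha(m))$. Let $n_L(\cH)$ count the closed walks of length $1,\dots,L$ in which no step is followed, cyclically, by its reverse. A sequence of $M_n$-covers $\cH_n$ is \emph{tree-like} if $n_L(\cH_n)/M_n\to0$ for every $L$.
\end{definition}

Every walk counted by $n_L$ contains a cycle of length at most $L$. Copying beliefs to all sheets of a cover gives
\begin{equation}
\Zbp(\cH)\ge\Zbp(\cG)^M.
\label{eq:copy}
\end{equation}
Let $\mathcal R_M$ be the $M$-cover with independent uniform permutations. The next two statements are proved in Appendix~\ref{app}.

\begin{theorem}[Cover formula \cite{Von}]
\label{thm:von}
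$\Zbp(\cG)=\limsup_{M\to\infty}\big(\Ex Z(\mathcal R_M)\big)^{1/M}$.
\end{theorem}

\begin{lemma}[Short cycles are rare]
\label{lem:rare}
For fixed $L$, $\ \Pr\big(n_L(\mathcal R_M)>M/L\big)^{1/M}\to0$ as $M\to\infty$. In particular, tree-like sequences exist.
\end{lemma}

\section{Elimination of Edges and Two Classes of Factors}
\label{sec:elim}

To \emph{contract} an out-leg with an in-leg over the same alphabet is to set their variables equal and sum. To \emph{eliminate} an edge $\alpha$ is to merge its end nodes, multiplying their factors if the nodes are distinct, and to contract the two legs of $\alpha$. The resulting model $\cG/\alpha$ has the same Partition Function as $\cG$.

\subsection{Bi-Stable Factors and Flow Factors}

\begin{definition}[Bi-Stable factor]
A factor $f\ge0$ is Bi-Stable if the polynomial
\[
h_f(x,y)=\sum_{s,t}f(s;t)\prod_{\ell\ \mathrm{out}}x_\ell^{s_\ell}\prod_{\ell\ \mathrm{in}}\binom{q_\ell}{t_\ell}y_\ell^{t_\ell}
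\]
is identically zero or has no zero with all $\operatorname{Im}x_\ell>0$ and all $\operatorname{Im}y_\ell<0$.
\end{definition}

For binary legs this is the condition of \cite{AO,CCM}. We call a non-negative sequence $w$ \emph{log-concave} if its support is an interval and $w(m)^2\ge w(m-1)w(m+1)$ for all $m$.

\begin{definition}[Flow factor]
An elementary flow factor is
\[
f(s;t)=g\Big(\sum_{\ell\ \mathrm{in}}t_\ell-\sum_{\ell\ \mathrm{out}}s_\ell\Big)\prod_\ell w_\ell(\sigma_\ell),
\]
with $g$ and all $w_\ell$ log-concave. A flow factor is obtained from a product of elementary ones, on disjoint sets of legs, by contractions.
\end{definition}

Flow factors need not be Bi-Stable. For the constraint that at most two of three binary out-legs equal one, $h_f(x,x,x)=1+3x+3x^2$ has non-real roots. We call a model \emph{admissible} if all its factors are Bi-Stable or all its factors are flow factors. Covers of admissible models are admissible.

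We use three known facts. A polynomial is stable if it has no zero with all variables in the open upper half-plane.
\begin{itemize}
\item[(P1)] Differentiating a stable polynomial, or setting a variable to $0$, gives a stable polynomial or zero \cite{Wag}. Hence so does extracting the coefficient of a power of a variable.
\item[(P2)] A symmetric multi-affine polynomial has a zero with all variables in a given open half-plane if and only if it has one with all variables equal (Grace--Walsh--Szeg\H{o}, see \cite{Wag}).
\item[(P3)] The homogenization of a stable polynomial with non-negative coefficients is stable \cite[Theorem 4.5]{BBL}. Evaluating it at $(\mathrm ix,\mathrm i)$ shows that the original polynomial has no zero with all $\operatorname{Re}x_\ell>0$.
\end{itemize}
The \emph{polarization} of $f$ replaces each leg $\ell$ by $q_\ell$ binary legs. It is defined by
\[
\tilde f(\mathsf s;\mathsf t)=f(s;t)\Big/\prod_{\ell\ \mathrm{out}}\binom{q_\ell}{s_\ell},
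\]
where $s_\ell$ and $t_\ell$ count the ones in the binary vectors $\mathsf s_\ell$ and $\mathsf t_\ell$. The polynomial $h_{\tilde f}$ is symmetric in each group of variables and equals $h_f$ on the diagonal. By (P2), $f$ is Bi-Stable if and only if $\tilde f$ is.

\begin{lemma}[Closure]
\label{lem:closure}
Each class is closed under products on disjoint sets of legs and under contraction.
\end{lemma}
\begin{proof}
Only the contraction of a Bi-Stable factor needs an argument. Contracting all $q_\ell$ binary pairs in $\tilde f$ gives the polarization of the contraction of $f$. We may therefore assume that the legs are binary, which is the case treated in \cite{AO,CCM}. Write $h_f=A+Bx+Cy+Dxy$, where $x,y$ belong to the contracted legs. Then $xh_f|_{y=1/x}=C+(A+D)x+Bx^2$ has no zero with $\operatorname{Im}x>0$ and the other variables in their half-planes, unless $f=0$. By (P1), the polynomial $A+D$ of the contracted factor is Bi-Stable.
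\end{proof}

\subsection{Softening the Edges}

For $0\le\theta\le1$ and an edge $\alpha$, put
\[
K_\theta(s,t)=\begin{cases}[x^t]\,(x+\theta)^s(1+\theta x)^{q_\alpha-s}&\text{in the Bi-Stable class,}\\ \theta^{|s-t|}&\text{in the flow class.}\end{cases}
\]
Viewed as a factor with in-leg $s$ and out-leg $t$, the kernel $K_\theta$ belongs to its class. In the Bi-Stable case its polynomial is $(1+\theta x+\theta y+xy)^{q_\alpha}$, and we use the following criterion for positive $A,B,C,D$:
\begin{equation}
A+Bx+Cy+Dxy\ \text{ is Bi-Stable}\iff AD\ge BC.
\label{eq:2x2}
\end{equation}
Indeed, the zeros satisfy $\operatorname{Im}y=(AD-BC)\operatorname{Im}x/|C+Dx|^2$. In both classes $K_0$ is the identity matrix, $K_\theta\ge K_0$ entrywise, $K_\theta$ is positive for $\theta>0$, and $K_1(s,t)$ does not depend on $s$. Define
\begin{equation}
Z_\theta(\cG)=\sum_{s,t}\prod_af_a(s_a;t_a)\prod_\alpha K_\theta(s_\alpha,t_\alpha).
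\label{eq:soft}
\end{equation}
Absorbing each kernel into the factor at the tail of its edge writes $Z_\theta(\cG)$ as $Z(\cG_\theta)$ for a model $\cG_\theta$ on the same graph. The factors of $\cG_\theta$ dominate those of $\cG$ and tend to them as $\theta\to0$. Softening commutes with taking covers.

\section{The One-Loop Inequality}
\label{sec:loop}

A \emph{network} is a finite directed multi-graph, whose nodes and edges we call sites and arcs. It carries a strictly positive log-concave function $g_u$ on $\mathbb Z$ at each site $u$, and a non-zero, finitely supported, log-concave weight $w_\gamma$ on each arc $\gamma$. For an integer vector $c$ indexed by the sites, put
\[
N(c)=\sum_\phi\prod_\gamma w_\gamma(\phi_\gamma)\prod_ug_u\Big(c_u+\sum_{\gamma\text{ into }u}\phi_\gamma-\sum_{\gamma\text{ out of }u}\phi_\gamma\Big)>0,
\]
and let $\nu_c$ be the probability law on $\phi$ proportional to the summand. An arc can be reversed by reflecting its weight. An arc from a site to itself is independent of the rest and will be ignored. Let $\one_u$ be the unit vector at $u$. We add an index $o$ with $\one_o=0$.

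\begin{lemma}[Exchange inequality]
\label{lem:exchange}
Let each of $i,j,k$ be a site or $o$, with repetitions allowed.
\begin{itemize}
\item[(a)] $N(c+\one_i+\one_j)\,N(c+2\one_k)\le N(c+\one_i+\one_k)\,N(c+\one_j+\one_k)$.
\item[(b)] Let $\gamma$ be an arc from $i$ to another site $u$. The values $X$ and $Y$ of $\phi_\gamma$ under $\nu_{c+\one_i}$ and $\nu_{c+\one_k}$ can be coupled so that $X-Y\in\{0,1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the total number of sites and arcs, and refer to (a) as $(i,j;k)$. The empty network is trivial.

For (b), let $N'$ belong to the network without $\gamma$, and put $\mathbf d=\one_u-\one_i$. The laws of $X$ and $Y$ are
\[
P(m)\propto w_\gamma(m)N'(c+m\mathbf d+\one_i),\qquad Q(m)\propto w_\gamma(m)N'(c+m\mathbf d+\one_k).
\]
They have the same interval as support. Apply $(u,k;i)$ and $(i,k;u)$ to $N'$ at the point $c+m\mathbf d-\one_i$, and combine the second inequality with the log-concavity of $w_\gamma$. This gives
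\[
P(m)Q(m+1)\le P(m+1)Q(m),\qquad P(m+2)Q(m)\le P(m+1)Q(m+1).
\]
Thus $X-1\le Y\le X$ in the likelihood ratio order, hence in the stochastic order. The quantile coupling realizes both inequalities at once.

For (a), note that $(i,j;k)$ is symmetric in $i,j$, is an identity if $k=i$, and that $(o,o;k)$ coincides with $(k,k;o)$. So we may assume that $i$ is a site and $k\ne i$.

Suppose $i$ has no arc. Then $N$ is $g_i(c_i)$ times the function of the network without $i$. The second factor satisfies (a) by induction, with $o$ in place of each index equal to $i$. The first satisfies it with equality if $j\neq i$, and by log-concavity if $j=i$.

Otherwise take an arc $\gamma$ from $i$ to $u$, with $N'$ and $\mathbf d$ as above. Put $r(z)=N(z+\one_j)/N(z+\one_k)$, and define $r'$ in the same way from $N'$. We must show $r(c+\one_i)\le r(c+\one_k)$. The number $r(z)$ is the mean of $r'(z+\phi_\gamma\mathbf d)$ under $\nu_{z+\one_k}$. With the coupling (b) at the point $c+\one_k$,
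\[
r(c+\one_i)=\Ex\,r'(c+X\mathbf d+\one_i),\qquad r(c+\one_k)=\Ex\,r'(c+Y\mathbf d+\one_k).
\]
Moreover,
\begin{equation}
X\mathbf d+\one_i=Y\mathbf d+\one_v,\quad\text{where $v=i$ if $X=Y$, and $v=u$ if $X=Y+1$.}
\label{eq:move}
\end{equation}
So $(v,j;k)$ for $N'$ compares the two integrands pointwise.
\end{proof}

In an elementary flow factor only finitely many values of $g$ matter. We may cut $g$ down to a finite support and extend it by geometric tails of small ratio. Hence every non-zero flow factor is a limit of flow factors in which every $g$ is strictly positive. The latter are described by networks, with a site for each elementary factor and an arc for each contracted pair of legs.

\begin{theorem}[One-loop inequality]
\label{thm:loop}
Let $T(s;t)$ be a Bi-Stable factor or a flow factor with one out-leg and one in-leg over the same alphabet. Then $T(s;t)T(t;s)\le T(s;s)T(t;t)$ for all $s,t$. Consequently $\trc T^2\le(\trc T)^2$.
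\end{theorem}
\begin{proof}
The first inequality holds for every positive matrix whose adjacent $2\times2$ minors are non-negative, by telescoping. It is preserved by limits and by non-negative scalings of rows and columns. Summing it over $s,t$ gives the second inequality. Let $T\ne0$.

In the Bi-Stable case, contracting both legs with copies of $K_\theta$ gives positive Bi-Stable factors that tend to $T$. So assume $T>0$. In $h_{\tilde T}$ extract coefficients in all variables except one $x$ and one $y$. By (P1) and Eq.~(\ref{eq:2x2}), after the binomial coefficients cancel, $T(s;t)T(s+1;t+1)\ge T(s+1;t)T(s;t+1)$.

In the flow case we may assume $T(s;t)=w(s)w'(t)N(t\one_i-s\one_j)$ for sites $i,j$ of a network. The adjacent minors of the last factor are non-negative by $(i,j;o)$.
\end{proof}

Theorem~\ref{thm:loop} does not survive arbitrary gauges. Take the flow constraint $t+t'-s=1$, with $s,t$ binary and $t'\in\{0,1,2\}$. Summing $t'$ against the vector $(1,\epsilon,1)$ leaves $T=\left(\begin{smallmatrix}\epsilon&1\\1&\epsilon\end{smallmatrix}\right)$, which violates the theorem for $\epsilon<1$. We will therefore apply it only to pieces of actual covers.

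\section{Decay of Correlations in the Softened Model}
\label{sec:local}

In this section and the next, $\cG$ is admissible, none of its factors is identically zero, and $0<\theta\le1$. Then $Z_\theta(\cH)>0$ for every cover $\cH$.

To \emph{open} an edge is to replace its kernel $K_\theta$ by $K_1$. An open edge does not couple its two ends. For a set $A$ of edges of $\cH$, let $\mu_A$ be the law of $(s_\alpha,t_\alpha)_{\alpha\in A}$ under the normalized summand of Eq.~(\ref{eq:soft}) for $\cH$, with the edges of $A$ opened. Let $B_R(A)$ be the set of nodes within distance $R$ of an end node of $A$. Let $\mu_{A,R}$ be the same law when every edge with an end outside $B_R(A)$ is opened too. It depends only on the subgraph induced on $B_R(A)$ and on its factors.

\begin{theorem}[Locality]
\label{thm:local}
There are numbers $\varepsilon_R\to0$, depending only on $q$ and $\theta$, such that $\|\mu_A-\mu_{A,R}\|_1\le\varepsilon_R$ for every cover and every set $A$ of at most two edges.
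\end{theorem}

For Bi-Stable factors we use Asano contraction \cite{Asa} and the known passage from zero-freeness to correlation decay (see \cite{Reg}). For flows we use the recursive coupling that Chen and Gu \cite{CG} developed for binary log-concave models, which Lemma~\ref{lem:exchange} extends to integer variables. Likelihood ratio orderings of log-concave messages were used earlier, in the analysis of BP, in \cite{LLM}.

\begin{proof}[Proof for Bi-Stable factors]
Polarize all factors, so that an edge $\alpha$ becomes $q_\alpha$ binary wires. Give each wire the weight $1$ if its two bits agree and $\theta$ if they differ. Summing over binary vectors with prescribed numbers of ones returns the summand of Eq.~(\ref{eq:soft}). It is therefore enough to compare the laws of the at most $4q$ bits on the legs of $A$.

Put $\chi_\ell=(-1)^{\sigma_\ell}$ for a binary leg $\ell$, and $\chi_\omega=\chi_\ell\chi_{\ell'}$ for a wire $\omega$ with legs $\ell,\ell'$. The weight of $\omega$ is proportional to $1+\lambda_0\chi_\omega$, where $\lambda_0=(1-\theta)/(1+\theta)<1$. Opening replaces $\lambda_0$ by $0$. Let $\Ex_0$ denote the mean with all wires open. Under it the nodes are independent.

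For each factor, $h_{\tilde f}(x,1/y)\prod_\ell y_\ell$ is stable with non-negative coefficients. By (P3), $h_{\tilde f}$ has no zero with all variables in the open right half-plane. Substituting $(1-z_\ell)/(1+z_\ell)$ for the variables shows that $\Ex_0\prod_\ell(1+z_\ell\chi_\ell)\ne0$ when all $|z_\ell|<1$.

If $p_0+p_1z+p_2z'+p_3zz'$ has no zero in the open unit bidisc, then $p_0\ne0$ and $|p_3|\le|p_0|$, as one sees by setting $z=z'$. So $p_0+p_3\lambda\neq0$ for $|\lambda|<1$. Applying this to every wire outside $A$ gives
\[
\Ex_0\Big[\prod_{\ell\text{ in }A}(1+z_\ell\chi_\ell)\prod_{\omega\text{ not in }A}(1+\lambda_\omega\chi_\omega)\Big]\ne0\qquad\text{for all }|z_\ell|,|\lambda_\omega|<1.
\]
Let $J$ be a set of binary legs of $A$. Set $z_\ell=z$ on $J$ and $z_\ell=0$ elsewhere, and compare the coefficients of $z^{|J|}$ and $z^0$. It follows that
\[
F_J=\frac{\Ex_0\big[\prod_{\ell\in J}\chi_\ell\prod_\omega(1+\lambda_\omega\chi_\omega)\big]}{\Ex_0\big[\prod_\omega(1+\lambda_\omega\chi_\omega)\big]}
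\]
is holomorphic on the unit polydisc, with $|F_J|\le1$.

Consider a monomial in the Taylor series of $F_J$, and set to zero all variables that it does not contain. If its wires have a connected component containing no end node of $A$, that component cancels between numerator and denominator, and the coefficient of the monomial is zero. Thus the terms of degree at most $R$ involve only wires with both ends in $B_R(A)$.

Now specialize $F_J$ in two ways: with $\lambda_\omega=\lambda$ on all wires outside $A$, and with $\lambda_\omega=\lambda$ only on those inside $B_R(A)$ and $0$ on the others. The difference is bounded by $2$ on the unit disc and vanishes to order $R+1$ at $0$. By the Schwarz lemma its modulus at $\lambda_0$ is at most $2\lambda_0^{R+1}$. This bounds the difference of every Fourier coefficient of the two laws, so $\varepsilon_R=2^{4q+1}\lambda_0^{R+1}$ works.
\end{proof}

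\begin{proof}[Proof for flow factors]
The bound will not depend on the factors, so by continuity we may take all $g$ strictly positive. Write $B=B_R(A)$. Call a leg at a node of $B$ a boundary leg if its edge leaves $B$. Condition on all variables at nodes outside $B$. Their effect inside $B$ is a weight $\theta^\Psi$, where
\[
\Psi=\sum_{\ell\text{ boundary}}|\sigma_\ell-\eta_\ell|
\]
and $\eta_\ell$ is the value on the opposite leg. For $0\le\tau\le1$, let $\mu^\tau$ be the law of the vector $\xi$ of variables on $A$ when this weight is replaced by $\theta^{\tau\Psi}$. Then $\mu^0=\mu_{A,R}$, the law $\mu_A$ is a mixture over $\eta$ of the laws $\mu^1$, and
\begin{equation}
\partial_\tau\mu^\tau(\xi)=\log\theta\cdot\mu^\tau(\xi)\big(\Ex[\Psi\mid\xi]-\Ex\Psi\big).
\label{eq:tau}
\end{equation}

Given $\xi$, the remaining variables in $B$, including those contracted inside factors, have the law $\nu_{c(\xi)}$ of a fixed network. Its sites are the elementary factors, one \emph{kernel site} with $g(m)=\theta^{|m|}$ and two arcs for each edge inside $B$ that is not in $A$, and one \emph{leaf} with $g=1$ for each boundary leg. The log-concave weight $\theta^{\tau|\sigma_\ell-\eta_\ell|}$ is included in the arc to the leaf. Any two vectors $c(\xi)$ are joined by at most $4q$ unit steps, at sites belonging to end nodes of $A$.

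For one such step we couple $\nu_{c+\one_i}$ with $\nu_c$. Place a marker at $i$. While the marked site has an unrevealed arc, orient that arc away from it and reveal its two values using Lemma~\ref{lem:exchange}(b) with $k=o$. Move the marker across the arc if the values differ. By Eq.~(\ref{eq:move}), the two conditional laws on the network of unrevealed arcs always have the form $\nu_{c'+\one_v}$ and $\nu_{c'}$, where $v$ is the marked site. When $v$ has no unrevealed arc these laws coincide, and we couple them identically. The two configurations then differ by one unit along the trail of the marker and agree elsewhere. The trail ends if it enters a leaf. So the two values of $\Psi$ differ by at most one, and only if the marker reaches a leaf.

To reach a leaf the marker must pass through at least $R$ kernel sites. Suppose it has just entered one whose second arc is unrevealed. The laws $P,Q$ of that arc have a common support of at most $q+1$ consecutive integers. Since $\theta\le g(m+1)/g(m)\le\theta^{-1}$, we have $Q\le\theta^{-2}P$. Let $p$ be the probability that the two values agree, in which case the marker stops. Then
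\[
P(m)\le p+Q(m-1)\le p+\theta^{-2}P(m-1).
\]
Iterating from the left end of the support gives $P(m)\le p(q+1)\theta^{-2q}$. Summing over $m$ gives $p\ge\delta:=\theta^{2q}/(q+1)^2$.

A leaf is thus reached with probability at most $(1-\delta)^R$, and $\Ex[\Psi\mid\xi]$ varies with $\xi$ by at most $4q(1-\delta)^R$. Integrating Eq.~(\ref{eq:tau}) shows that $\varepsilon_R=4q|\log\theta|(1-\delta)^R$ works.
\end{proof}

\section{From the Partition Function, $Z$, to the BP Estimate, $\Zbp$}
\label{sec:twist}

For an $M$-cover $\cH$ put $\varphi_\theta(\cH)=M^{-1}\log Z_\theta(\cH)$. Let $\kappa=K_\theta/K_1$ entrywise. This is a positive matrix. Constants $C$ below depend only on $\cG$ and $\theta$.

\begin{lemma}[Tree-like limit]
\label{lem:limit}
Along every tree-like sequence, $\varphi_\theta(\cH_n)\to\log\Zbp(\cG_\theta)$.
\end{lemma}
\begin{proof}
At $\theta=1$ the nodes decouple, so $\varphi_1$ is the same for all covers. Also
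\[
\partial_\theta\varphi_\theta(\cH)=\frac1M\sum_{\alpha\text{ in }\cH}\frac{\Ex_{\mu_\alpha}\partial_\theta\kappa}{\Ex_{\mu_\alpha}\kappa}.
\]
Replacing $\mu_\alpha$ by $\mu_{\alpha,R}$ changes this by at most $C\varepsilon_R$. If $B_R(\alpha)$ induces a tree, then $\mu_{\alpha,R}$ depends only on $R$, $\theta$ and the edge of $\cG$ below $\alpha$. Otherwise $B_R(\alpha)$ contains a cycle of length at most $2R+2$, and along a tree-like sequence this happens for $o(M_n)$ edges. Letting $n\to\infty$ and then $R\to\infty$ shows that $\partial_\theta\varphi_\theta(\cH_n)$ has a limit that does not depend on the sequence. The derivative is uniformly bounded on compact subsets of $(0,1]$. Integrating from $\theta$ to $1$, we find that $\varphi_\theta(\cH_n)$ has a limit $\Phi$ that does not depend on the sequence.

Given $\epsilon>0$, there is therefore an $L$ such that $|\varphi_\theta(\cH)-\Phi|\le\epsilon$ whenever $n_L(\cH)\le M/L$, since counterexamples for $L=1,2,\dots$ would form a tree-like sequence. All covers satisfy $Z_\theta(\cH)\le C^M$. By Lemma~\ref{lem:rare}, the covers with $n_L>M/L$ make a superexponentially small contribution to $\Ex Z_\theta(\mathcal R_M)$, and the others have probability tending to one. Hence $M^{-1}\log\Ex Z_\theta(\mathcal R_M)\to\Phi$, and Theorem~\ref{thm:von} identifies $\Phi$.
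\end{proof}

For a set $X$ of edges of $\cH$, let $\cH^X$ be the double cover of $\cH$ with the transposition on the edges of $X$ and the identity on the others.

\begin{lemma}[Sparse twisting]
\label{lem:twist}
If end nodes of distinct edges of $X$ are at distance greater than $R$, then
\[
\log Z_\theta(\cH^X)\le2\log Z_\theta(\cH)+C\varepsilon_R|X|.
\]
\end{lemma}
\begin{proof}
Since $Z_\theta(\cH^\emptyset)=Z_\theta(\cH)^2$, it suffices to twist the edges one at a time. Let $Y\subset X$ and $\alpha\in X\setminus Y$. Let $A$ consist of the two lifts of $\alpha$ in $\cH^Y$, with variables $s_1,t_1$ and $s_2,t_2$. Because $K_1(s,t)$ does not depend on $s$, the models $\cH^Y$ and $\cH^{Y\cup\{\alpha\}}$ coincide once the lifts of $\alpha$ are opened. Therefore
\begin{equation}
\frac{Z_\theta(\cH^{Y\cup\{\alpha\}})}{Z_\theta(\cH^Y)}=\frac{\Ex_{\mu_A}[\kappa(s_1,t_2)\kappa(s_2,t_1)]}{\Ex_{\mu_A}[\kappa(s_1,t_1)\kappa(s_2,t_2)]}.
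\label{eq:ratio}
\end{equation}
No edge of $Y$ meets $B_R(\alpha)$, so $B_R(A)$ induces two disjoint copies of the subgraph induced on $B_R(\alpha)$. Thus $\mu_{A,R}=\mu_{\alpha,R}\otimes\mu_{\alpha,R}$, where the laws on the right are taken in $\cH$. Theorem~\ref{thm:local} gives $\|\mu_A-\mu_\alpha\otimes\mu_\alpha\|_1\le3\varepsilon_R$. As $\kappa$ is positive, replacing $\mu_A$ by $\mu_\alpha\otimes\mu_\alpha$ changes the logarithm of the right side of Eq.~(\ref{eq:ratio}) by at most $C\varepsilon_R$.

We have $\mu_\alpha(s,t)\propto W(s;t)K_1(s,t)$, where $W$ is the contraction of all factors of $\cH$ with the kernels of all edges other than $\alpha$. Put $T(t';t)=\sum_sW(s;t)K_\theta(s,t')$. By Lemma~\ref{lem:closure}, $T$ is a two-leg factor of the same class. Under $\mu_\alpha\otimes\mu_\alpha$ the ratio in Eq.~(\ref{eq:ratio}) equals $\trc T^2/(\trc T)^2$, which is at most one by Theorem~\ref{thm:loop}.
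\end{proof}

A larger $R$ forces more rounds of twisting. The point of the next proof is that the total number of twists per sheet stays bounded independently of $R$.

\begin{theorem}[Lower bound for the softened model]
\label{thm:soft}
$\Zbp(\cG_\theta)\le Z_\theta(\cG)$.
\end{theorem}
\begin{proof}
Fix $L$ and $R$, and put $\cH_0=\cG$. Given the $2^m$-cover $\cH_m$, choose a maximal set $X_m$ of edges that lie on cycles of length at most $L$ and are at mutual distance greater than $R+L$. Put
\[
\cH_{m+1}=\cH_m^{X_m},\qquad\rho_m=2^{-m}n_L(\cH_m),\qquad x_m=2^{-m}|X_m|.
\]
Every walk counted by $n_L(\cH_{m+1})$ projects to one counted by $n_L(\cH_m)$, and each of the latter has two closed lifts or none. A cycle of length at most $L$ through an edge of $X_m$ contains no other edge of $X_m$, so the walk going once around it has no closed lift. Hence $\rho_{m+1}\le\rho_m-x_m$, and
\[
\sum_mx_m\le n_L(\cG).
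\]
By maximality, every walk counted by $n_L(\cH_m)$ comes within distance $R+L$ of $X_m$. Degrees are bounded, so $\rho_m\le C'x_m$, with $C'$ depending only on $\cG,L,R$. Thus $\rho_m\to0$. Lemma~\ref{lem:twist} gives, for every $m$,
\[
\varphi_\theta(\cH_m)\le\log Z_\theta(\cG)+C\varepsilon_R\,n_L(\cG).
\]
For each $L$, choose first $R$ so that the last term is at most $1/L$, and then $m$ so that $\rho_m\le1/L$. The chosen covers form a tree-like sequence as $L\to\infty$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Monotonicity of BP Elimination over Arbitrary Alphabets}
\label{sec:main}

\begin{theorem}[Monotonicity and optimality of Variational BP]
\label{thm:main}
Let $\cG$ be a Multi-GM with arbitrary finite alphabets $\{0,\dots,q_\alpha\}$, whose factors are all Bi-Stable or are all flow factors. The factors may take the value zero. Let $\cG=\cG^{(0)},\dots,\cG^{(|\cE|)}$ be obtained by eliminating the edges in any order. Then:
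\begin{itemize}
\item[(1)] The factors of every $\cG^{(m)}$ belong to the same class as those of $\cG$.
\item[(2)] $\Zbp(\cG)=\Zbp(\cG^{(0)})\le\Zbp(\cG^{(1)})\le\dots\le\Zbp(\cG^{(|\cE|)})=Z(\cG)$.
\item[(3)] Every $M$-cover satisfies $Z(\cH)\ge\Zbp(\cG)^M$, and $Z(\cH_n)^{1/M_n}\to\Zbp(\cG)$ along every tree-like sequence.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (1) is Lemma~\ref{lem:closure}.

We next prove (3). If a factor is identically zero, all quantities vanish. Otherwise $\Zbp(\cG)\le\Zbp(\cG_\theta)\le Z_\theta(\cG)$ by Theorem~\ref{thm:soft}, and letting $\theta\to0$ gives $\Zbp(\cG)\le Z(\cG)$. Applying this to a cover and using Eq.~(\ref{eq:copy}) gives $Z(\cH)\ge\Zbp(\cG)^M$. In the other direction, $Z\le Z_\theta$ and Lemma~\ref{lem:limit} give $\limsup_nZ(\cH_n)^{1/M_n}\le\Zbp(\cG_\theta)$ for every $\theta>0$. Upper semicontinuity of $\Zbp$ finishes (3).

For (2), let $\cH'$ be an $M$-cover of $\cG/\alpha$. Adding $\pi_\alpha=\mathrm{id}$ to its permutations defines a cover $\cH$ of $\cG$, and eliminating the lifts of $\alpha$ in $\cH$ returns $\cH'$. By (3), $Z(\cH')=Z(\cH)\ge\Zbp(\cG)^M$. Averaging over $\cH'$ and applying Theorem~\ref{thm:von} gives $\Zbp(\cG/\alpha)\ge\Zbp(\cG)$. By (1) this step can be repeated. For a model without edges, $\Zbp=Z$.
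\end{proof}

We make three remarks on the relation to earlier bounds.
\begin{itemize}
\item For binary Bi-Stable models, (1) and (2) are the theorem of \cite{CCM}. For perfect matchings of regular bipartite graphs, the limit in (3) is a result of \cite{ACFK}.
\item By (3), $\Zbp(\cG)$ is the largest $\Lambda$ such that $Z(\cH)\ge\Lambda^M$ for all covers. It is thus at least the binary BP estimate of the polarized Bi-Stable model, since polarizing a cover gives a cover of the polarization. It is also at least the bound of \cite{GL} for a two-node Bi-Stable model, since capacity is multiplicative over disjoint sets of variables. The gain can be strict. For one edge with $q=2$ and both end factors equal to the indicator of the value $1$, we have $\Zbp=Z=1$, while both earlier bounds equal $1/2$.
\item In the same way, $\Zbp$ is at least the bound of \cite[Theorem 2.1]{BLP} for contingency tables. Here one uses the model in which the redundant constraint on the first row is dropped, and merges the copies of that row in a cover. The capacity of the cover is at least the $M$-th power of the original capacity, by convexity in logarithmic variables.
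\end{itemize}

\subsection{Tables, the Birkhoff Polytope, and Orientations}

Direct the edges of a bipartite multi-graph from one side to the other. Prescribing the sum of the labels at a node is then an elementary flow factor. Theorem~\ref{thm:main} therefore gives, for any beliefs supported on the prescribed sums,
\begin{equation}
\log\#\{\text{labelings with these sums}\}\ge\sum_aS(b_a)-\sum_\alpha S(\beta_\alpha).
\label{eq:tables}
\end{equation}

\begin{corollary}[Schrijver's bound for all line sums]
Let $c_{d,r}=\max_b\exp\big(2S(b)-\sum_{i=1}^dS(b_i)\big)$, where $b$ runs over distributions on $\{m\in\mathbb Z_{\ge0}^d:\sum_im_i=r\}$ and $b_i$ are the marginals of $b$. Every $d$-regular bipartite multi-graph with $n$ nodes on each side has at least $c_{d,r}^n$ edge labelings by non-negative integers with all node sums equal to $r$. No larger base is valid.
\end{corollary}
\begin{proof}
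By K\H{o}nig's theorem the graph splits into $d$ perfect matchings, so it is an $n$-cover of two nodes joined by $d$ edges. In Eq.~(\ref{eq:vbp}) for this two-node model, replacing both node beliefs by their average keeps the marginals and does not decrease the entropy. Hence its BP estimate is $c_{d,r}$. Apply (3).
\end{proof}

For $r=1$, the uniform $b$ gives Schrijver's base $(d-1)^{d-1}/d^{d-2}$ \cite{Sch98}. For $d=r=3$, give each permutation of $(3,0,0)$, $(2,1,0)$ and $(1,1,1)$ the mass $2/43$, $5/43$ and $7/43$, respectively. This shows $c_{3,3}>2.24$. The base supplied by \cite[Theorem 2.1]{BLP} in this case is $4^3(3^3/4^4)^2<0.72$.

\begin{corollary}[Birkhoff polytope]
Let $V_n$ be the volume of the set of $n\times n$ doubly stochastic matrices, measured in the coordinates $(x_{ij})_{i,j<n}$. For every $n\ge2$,
\begin{equation}
V_n\ge\frac{(n-1)^{n(n-1)}}{e^{n(n-2)}\,\big((n-1)!\big)^{2n-1}}.
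\label{eq:birk}
\end{equation}
The ratio of the left side to the right side is $(1+o(1))\sqrt n$.
\end{corollary}
\begin{proof}
Let $H_n(r)$ count the non-negative integer $n\times n$ matrices with all line sums $r$, so that $V_n=\lim_{r\to\infty}H_n(r)/r^{(n-1)^2}$. The constraint on the first row follows from the others, so we replace its factor by $1$. On each of the other $2n-1$ lines take the uniform belief $b$, whose marginals all equal one law $\beta$. On the first row take $\beta^{\otimes n}$. Theorem~\ref{thm:main} gives
\[
\log H_n(r)\ge(2n-1)S(b)-n(n-1)S(\beta).
\]
Here $S(b)=\log\binom{r+n-1}{n-1}=(n-1)\log r-\log(n-1)!+o(1)$ as $r\to\infty$. Also $r\beta(m)=(n-1)(1-m/r)^{n-2}+o(1)$ uniformly in $0\le m\le r$, so a Riemann sum gives
\[
S(\beta)=\log r-\log(n-1)+\frac{n-2}{n-1}+o(1).
\]
This proves Eq.~(\ref{eq:birk}). In our normalization, the theorem of Canfield and McKay \cite{CM} reads $V_n\sim(2\pi)^{1/2-n}n^{n-n^2}e^{n^2+1/3}$. By Stirling's series, the right side of Eq.~(\ref{eq:birk}) is asymptotic to $n^{-1/2}$ times this expression.
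\end{proof}

The same passage to the limit in \cite[Theorem 2.1]{BLP} gives $V_n\ge e^{(n-1)^2}n^{-n^2}$, which falls short by a factor $n^ne^{O(n)}$. For $n=4$ that bound is about $1.9\cdot10^{-6}$, Eq.~(\ref{eq:birk}) gives about $6.4\cdot10^{-4}$, and $V_4=11/11340\approx9.7\cdot10^{-4}$.

\begin{corollary}[Nearly balanced orientations]
Orient the edges of a graph, bipartite or not, independently and uniformly. For each node $a$ of degree $d_a$, let $E_a$ be the event that its out-degree lies in a given interval symmetric about $d_a/2$. Then $\Pr(\bigcap_aE_a)\ge\prod_a\Pr(E_a)$.
\end{corollary}
\begin{proof}
We may assume that all $\Pr(E_a)>0$. Let the binary variable of an edge record agreement with a reference orientation. The out-degree is $\sum s_\ell+\sum(1-t_\ell)$, so the indicator of $E_a$ is an elementary flow factor. The uniform belief on $E_a$ has uniform marginals, by symmetry. Hence $Z\ge2^{-|\cE|}\prod_a2^{d_a}\Pr(E_a)=2^{|\cE|}\prod_a\Pr(E_a)$.
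\end{proof}

When the intervals are single points, this is the classical bound on Eulerian orientations \cite{Sch83}.

\subsection{Log-Concavity Is Necessary}

\begin{theorem}[Converse for symmetric binary factors]
Let $w\ge0$ on $\{0,\dots,d\}$ fail to be log-concave. There is a binary bipartite model with $Z<\Zbp$ in which one factor is $w(s_1+\dots+s_d)$ and every other factor belongs to both classes.
\end{theorem}
\begin{proof}
We first attach unary factors to $d-2$ legs so that the remaining function $w'(s_1+s_2)$ satisfies $w'(0)w'(2)>w'(1)^2$. If $w(k)w(k+2)>w(k+1)^2$ for some $k$, fix $k$ of these legs to one and the others to zero. Otherwise there are $k$ and $m>k+2$ with $w(k)w(m)>0$ and only zeros in between. In that case fix $k$ legs to one and $d-m$ to zero, and sum freely over $m-k-2$ legs, which gives $w'=(w(k),0,w(m))$.

Join the two remaining legs to a node with the constraint $t_1+t_2=1$. Then $Z=2w'(1)$. The transfer matrix of the only cycle has eigenvalues $\lambda_\pm=w'(1)\pm\sqrt{w'(0)w'(2)}$. With probability $1/M$ the cover $\mathcal R_M$ is connected, and then $Z(\mathcal R_M)=\lambda_+^M+\lambda_-^M$. Taking $M$ even in Theorem~\ref{thm:von} gives $\Zbp\ge\lambda_+>Z$.
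\end{proof}

\section{Discussion and Path Forward}
\label{sec:disc}

The proof uses three properties of a class of factors: closure under products and contraction, the one-loop inequality, and a softening within the class under which correlations decay. Stability is one way to obtain them, and log-concavity of flows is another. We have proved the monotonicity asked for in \cite{CCM}, but we have not constructed the polynomial gauge parametrization proposed there as a route to it. Three further questions are left open here.
\begin{itemize}
\item \underline{\bf Mixing the two classes}: We do not know whether Theorem~\ref{thm:loop} holds for contractions of Bi-Stable factors with flow factors. Theorem~\ref{thm:main} makes no claim about such models.
\item \underline{\bf Upper bounds for all covers}: The inequality $Z(\cH)\le Z(\cG)^M$ for every cover would also imply $\Zbp\le Z$. For permanents it was conjectured by Vontobel \cite{VonP}. Lemma~\ref{lem:twist} handles only sparse twists and does not settle it.
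\item \underline{\bf Computing the estimate}: Any choice of beliefs certifies a lower bound, as in Eq.~(\ref{eq:tables}). We have not addressed the complexity of finding the maximum in Eq.~(\ref{eq:vbp}).
\end{itemize}

\appendix

\section{Random Covers}
\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:von}, following \cite{Von}]
Assign values to all legs of the $M$ copies of each node, and let $b_a$ be the empirical distribution over the copies of $a$. The assignment can contribute only if the $b_a$ are consistent beliefs, with edge marginals $\beta_\alpha$. In that case $\pi_\alpha$ matches equal values with probability $1/\binom M{M\beta_\alpha}$, in multinomial notation. Therefore
\[
\Ex Z(\mathcal R_M)=\sum_{b,\beta}\frac{\prod_a\binom M{Mb_a}}{\prod_\alpha\binom M{M\beta_\alpha}}\prod_a\prod_{\sigma_a}f_a(\sigma_a)^{Mb_a(\sigma_a)},
\]
where the sum is over beliefs with entries in $M^{-1}\mathbb Z$. There are polynomially many terms. Up to polynomial factors, each is the $M$-th power of the expression in Eq.~(\ref{eq:vbp}). That expression is continuous on the rational polytope of beliefs supported where the factors are positive, and is zero elsewhere. Rational points are dense in this polytope, and the formula follows.
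\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Constants here depend on $\cG$ and $L$. Every walk counted by $n_L$ meets any maximal family of node-disjoint cycles of length at most $L$, and each node lies on boundedly many such walks. So $n_L>M/L$ forces the existence of $k=\lceil cM\rceil$ disjoint cycles of length at most $L$, for some $c>0$.

A possible cycle of length $l$ is specified by a closed walk in $\cG$ and $l$ sheet indices, so there are at most $C_0M^l$ of them. It prescribes $l$ values of the permutations. A uniform permutation takes $m$ prescribed values with probability at most $(M-m)!/M!\le(e/M)^m$. The expected number of families of $k$ disjoint cycles is therefore at most $(LC_0e^L)^k/k!$, and the $M$-th root of this tends to zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{YFW} J. S. Yedidia, W. T. Freeman and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inf. Theory 51 (2005).
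\bibitem{Gur} L. Gurvits, Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation, arXiv:1106.2844.
\bibitem{Sch98} A. Schrijver, Counting 1-factors in regular bipartite graphs, J. Combin. Theory Ser. B 72 (1998).
\bibitem{SV} D. Straszak and N. K. Vishnoi, Belief propagation, Bethe approximation and polynomials, arXiv:1708.02581.
\bibitem{AO} N. Anari and S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, STOC 2017.
\bibitem{CCM} M. Chertkov, V. Chernyak and Y. Maximov, Gauges, loops, and polynomials for partition functions of graphical models, arXiv:1811.04713.
\bibitem{Von} P. O. Vontobel, Counting in graph covers: a combinatorial characterization of the Bethe entropy function, arXiv:1012.0065.
\bibitem{Ruo} N. Ruozzi, The Bethe partition function of log-supermodular graphical models, arXiv:1202.6035.
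\bibitem{Csi} P. Csikv\'ari, Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems, J. Eur. Math. Soc. 19 (2017).
\bibitem{Lel} M. Lelarge, Counting matchings in irregular bipartite graphs and random lifts, SODA 2017.
\bibitem{GL} L. Gurvits and J. Leake, Counting matchings via capacity preserving operators, arXiv:1804.04351.
\bibitem{BLP} P. Br\"and\'en, J. Leake and I. Pak, Lower bounds for contingency tables via Lorentzian polynomials, arXiv:2008.05907.
\bibitem{LM} J. Leake and M. Mohammadi Yekta, New bounds for integer flows and Verma modules, via denormalized Lorentzian Laurent series, arXiv:2605.15136.
\bibitem{Ana} N. Anari, Beyond the Bethe approximation of the permanent, arXiv:2608.28031.
\bibitem{NP} I. Narang and W. Perkins, Structural corrections to the Bethe approximation of the permanent, arXiv:2608.31061.
\bibitem{DJ} D. Dong and V. Jain, Optimal girth-dependent bounds for the Bethe approximation of the permanent, arXiv:2609.02017.
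\bibitem{CL} X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724.
\bibitem{Wag} D. G. Wagner, Multivariate stable polynomials: theory and applications, Bull. Amer. Math. Soc. 48 (2011).
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009).
\bibitem{Asa} T. Asano, Theorems on the partition functions of the Heisenberg ferromagnets, J. Phys. Soc. Japan 29 (1970).
\bibitem{Reg} G. Regts, Absence of zeros implies strong spatial mixing, Probab. Theory Related Fields 186 (2023).
\bibitem{CG} Z. Chen and Y. Gu, Fast sampling of $b$-matchings and $b$-edge covers, SODA 2024.
\bibitem{LLM} M. Leconte, M. Lelarge and L. Massouli\'e, Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing, SODA 2013.
\bibitem{ACFK} M. Ab\'ert, P. Csikv\'ari, P. Frenkel and G. Kun, Matchings in Benjamini--Schramm convergent graph sequences, Trans. Amer. Math. Soc. 368 (2016).
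\bibitem{CM} E. R. Canfield and B. D. McKay, The asymptotic volume of the Birkhoff polytope, Online J. Anal. Comb. 4 (2009).
\bibitem{Sch83} A. Schrijver, Bounds on the number of Eulerian orientations, Combinatorica 3 (1983).
\bibitem{VonP} P. O. Vontobel, The Bethe permanent of a nonnegative matrix, IEEE Trans. Inf. Theory 59 (2013).
\end{thebibliography}

\end{document}
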